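# Lower Bounds for Fuzzy $H_\infty$ Filtering with Time-Varying Delay and the Limit of the Two-Rule Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how small the attenuation level of a fuzzy $H_\infty$ filter can be. Two lower bounds are derived for stable Takagi–Sugeno (T-S) delay systems. They hold for every causal filter with finite gain from the measured output, of any order, even if it knows the delay. The bounds are applied to the standard two-rule benchmark. When only the range of the membership functions is used, the optimal level lies between $0.1707$ and $0.1709$ for sufficiently small delay bounds, and an explicit two-rule second-order filter attains $0.1709$. For delay bounds $h\ge0.25$ the optimal level exceeds $0.177$, which excludes the value $0.17$ reported for $h=0.5$ by a design of this type. Even when the exact membership functions are used, no finite-gain filter attains a level below $0.1626$.

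## I. Introduction

An $H_\infty$ filter bounds the energy of the estimation error by a multiple of the energy of the noise. For nonlinear plants with time-varying delay, such filters are usually designed from a T-S fuzzy model by solving linear matrix inequalities (LMIs). These conditions are only sufficient, so methods are compared by the smallest level $\gamma$ they certify on a common example.

Much work has gone into lowering this level. A delay-dependent design was given in [2], a fuzzy Lyapunov functional was used in [3], and the estimate of its derivative was refined in [4]–[6]. Ma et al. [1] added a stronger integral inequality and bounds on the membership functions. For the usual two-rule example with delay bound $h=0.5$, they quote the levels $0.24$ from [3], [5] and $0.23$ from [6], and they report $0.17$. New sufficient conditions for time-varying delays continue to appear [7].

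However, none of these results shows how much room is left. For linear time-invariant plants, limits on filtering follow from right-half-plane zeros [8], [9]. To the best of our knowledge, no lower bound has been given for the fuzzy benchmark.

The bounds below come from *silent* trajectories, along which the measured output vanishes and the estimated signal does not. This principle is classical in optimal recovery [10], and the work lies in finding silent trajectories of large gain. We obtain them by switching between two membership grades, one that admits the noise unseen and one that displays the stored state in the estimated signal.

For small delays, this determines the optimal level of the benchmark to within $0.0002$ when only the membership range is used. In the same setting, every level reported in [1] is either impossible or can be lowered by less than $20\%$. For the delay bounds $0.5\le h\le1$ of [1] we prove lower bounds only, and the exact optimum there is not determined.

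## II. Preliminaries

Consider the $p$-rule T-S model
$$
\begin{aligned}
\dot x&=A(\upsilon)x+A_\tau(\upsilon)x_\tau+B(\upsilon)w,\\
y&=C(\upsilon)x+C_\tau(\upsilon)x_\tau+D(\upsilon)w,\\
z&=E(\upsilon)x+E_\tau(\upsilon)x_\tau ,
\end{aligned}\tag{1}
$$
where $x(t)\in\mathbb R^n$, $x_\tau(t)=x(t-\tau(t))$, $A(\upsilon)=\sum_i\upsilon_iA_i$, and likewise for the other matrices. The delay satisfies $0\le\tau(t)<h$ and $\dot\tau\le\rho$, with $\rho\ge0$ fixed. The membership vector $\upsilon(t)$ is a measurable signal in a compact subset $\Theta$ of the simplex.

Write $A^0=A+A_\tau$, $C^0=C+C_\tau$, $E^0=E+E_\tau$ and $|a|_P^2=a^TPa$. The norm of $L_2[0,T]$ is $\|\cdot\|_T$. The plant is *stable at the constant delay $\tau$* if its free motion decays exponentially, uniformly in $\upsilon(\cdot)$.

The usual fuzzy filter is
$$
\dot{\hat x}=\sum_j\upsilon_j(\hat A_j\hat x+\hat B_jy),\qquad \hat z=\sum_j\upsilon_j\hat C_j\hat x,\qquad \hat x(0)=0. \tag{2}
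$$
We allow much more. A *finite-gain filter* is any causal map $(y,\upsilon,\tau)\mapsto\hat z$ for which some constant $K$ gives
$$
\|\hat z\|_T\le K\|y\|_T \tag{3}
$$
for all $T$ and all admissible signals. This includes every uniformly exponentially stable fuzzy filter, with any order and any number of rules.

**Attenuation limit issue.** A filter *attains* $\gamma$ if, from zero history, $\|z-\hat z\|_T\le\gamma\|w\|_T$ for all $T$, $w$, $\upsilon(\cdot)$ and $\tau(\cdot)$. Find the infimum $\gamma^*(\Theta,h)$ of the levels attained by finite-gain filters.

Upper bounds will use the following lemma. It combines the standard $H_\infty$ observer [11], Finsler's lemma [12] and a small-gain estimate for delays [13].

**Lemma 1.** Let the plant be stable at delay $0$.

(i) Suppose that $P>0$ and that, for every $\upsilon\in\Theta$,
$$
Q_\upsilon(x,w):=2x^TP(A^0x+Bw)+|E^0x|^2-\gamma^2|w|^2<0 \tag{4}
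$$
whenever $(x,w)\ne0$ and $C^0x+Dw=0$. Then a uniformly exponentially stable observer of order $n$ attains $\gamma$ for $\tau\equiv0$.

(ii) Suppose that a uniformly exponentially stable linear filter with bounded coefficients attains $\gamma$ for $\tau\equiv0$, and let $\gamma'>\gamma$. Then it attains $\gamma'$ for all sufficiently small $h$.

*Proof.* (i) By compactness, $Q_\upsilon-\gamma^2\epsilon^{-1}|C^0x+Dw|^2$ is negative definite on $\Theta$ for some $\epsilon>0$. Put $m=\gamma^2C^{0T}+PBD^T$ and $R=DD^T+\epsilon I$. Maximizing over $w$ gives
$$
PA^0+A^{0T}P+E^{0T}E^0+\gamma^{-2}\big(PBB^TP-mR^{-1}m^T\big)<0 .
$$
Take $L=P^{-1}mR^{-1}$, $\dot{\hat x}=A^0\hat x+L(y-C^0\hat x)$ and $\hat z=E^0\hat x$. The bounded-real Riccati expression of the error system is the left side above minus $\epsilon\gamma^{-2}mR^{-2}m^T$. It is therefore negative definite.

(ii) Regard $v=x_\tau-x$ as an extra input of the delay-free system. For some $c$,
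$$
\|z-\hat z\|_T\le\gamma\|w\|_T+c\|v\|_T,\qquad \|\dot x\|_T\le c(\|w\|_T+\|v\|_T).
$$
Since $\|v\|_T\le h\|\dot x\|_T$, the claim follows. ∎

## III. Main Results

First, the attenuation level is related to almost silent trajectories.

**Lemma 2.** Let the plant be stable at the constant delay $\tau<h$. Suppose that (1), with this delay, has solutions on intervals $[0,T_k]$ with uniformly bounded initial histories, $\|y_k\|_{T_k}\le1$ and $\|w_k\|_{T_k}\to\infty$. Then
$$
\gamma^*(\Theta,h)\ge\limsup_k\|z_k\|_{T_k}/\|w_k\|_{T_k}.
$$

*Proof.* Apply the same noise and membership signal from zero history. The outputs change by a free motion, whose $L_2$ norm is at most a constant $c$. A filter that satisfies (3) and attains $\gamma$ therefore gives
$$
\|z_k\|_{T_k}-c\le\gamma\|w_k\|_{T_k}+K(1+c).
$$
Divide by $\|w_k\|_{T_k}$ and let $k\to\infty$. ∎

The first bound needs only finitely many algebraic relations.

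**Theorem 1.** Let the plant be stable at delay $0$. Suppose that there are $\xi\in\mathbb R^n$, $\nu\ge0$, grades $\upsilon^i\in\Theta$, vectors $w_i$ not all zero, and weights $\pi_i>0$ of sum one, such that
$$
C^0(\upsilon^i)\xi+D(\upsilon^i)w_i=0\ \ \text{for all }i,\qquad
\sum_i\pi_i\big(A^0(\upsilon^i)\xi+B(\upsilon^i)w_i\big)=\nu\xi . \tag{5}
$$
Then, for every $h>0$,
$$
\gamma^*(\Theta,h)^2\ge\frac{\sum_i\pi_i|E^0(\upsilon^i)\xi|^2}{\sum_i\pi_i|w_i|^2}. \tag{6}
$$
If $n=1$, the supremum of these bounds over at most two grades (taken as zero if there are none) equals $\lim_{h\downarrow0}\gamma^*(\Theta,h)^2$.

*Proof.* We use the averaging argument for switched systems [14]. Take $\tau\equiv0$ and $x(0)=\xi$. During the fraction $\pi_i$ of each period of length $\delta$, apply $\upsilon=\upsilon^i$ and $w=e^{\nu t}w_i$.

By (5), $x-e^{\nu t}\xi$ solves the plant equation with a forcing term $e^{\nu t}r(t)$, where $r$ is bounded, $\delta$-periodic and of mean zero. Integration by parts gives $x-e^{\nu t}\xi=O(\delta)$ on each interval $[0,T]$. Hence, as $\delta\to0$, we have $\|y\|_T\to0$, and $\|z\|_T^2/\|w\|_T^2$ tends to the right side of (6). Choose $\delta$ small for each $T$, let $T\to\infty$, and apply Lemma 2.

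Now let $n=1$, so that $A^0(\upsilon)<0$ on $\Theta$. Let $\gamma_1^2$ exceed the stated supremum. To each pair $(\upsilon,w)$ with $C^0+Dw=0$ attach
$$
f=A^0+Bw,\qquad \ell=|E^0|^2-\gamma_1^2|w|^2 .
$$
The one-grade bounds show that $f\ge0$ implies $\ell<0$. The two-grade bounds show that $f>0>f'$ implies $|f'|\ell+f\ell'<0$.

The pairs with $\ell'\ge0$ form a compact set on which $f'<0$. Let $p_0$ be the maximum of $\ell'/|f'|$ on this set, or zero if it is empty. Then $p_0f+\ell\le0$ for all pairs. For $\gamma>\gamma_1$, condition (4) therefore holds with $2P$ slightly larger than $p_0$. Lemma 1 completes the proof. ∎

**Remark 1.** With one grade, (5) describes a real zero $\nu\ge0$ of a frozen plant, and (6) is the classical interpolation bound [8], [9]. With several grades, none of the points $(\xi,w_i)$ needs to be a zero of its own frozen plant.

Theorem 1 does not use the delay. The next bound does. The plant is charged silently at one grade and then released silently at another.

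**Theorem 2.** Let the plant be stable at the constant delay $\tau<h$, and assume the following.

1. At some grade in $\Theta$, the plant has a solution $(x,w,y,z)=e^{\nu t}(\xi,w_0,0,z_0)$ with $\nu>0$ and $w_0\ne0$.
2. At a second grade in $\Theta$, $D$ is invertible. With the matrices at this grade, put
$$
W(a,b)=-D^{-1}(Ca+C_\tau b),\quad M=A-BD^{-1}C,\quad N=A_\tau-BD^{-1}C_\tau .
$$
There are $P,Y>0$ such that, for all $(a,b)\neq0$,
$$
2a^TP(Ma+Nb)+|a|_Y^2-|b|_Y^2+|W(a,b)|^2<0. \tag{7}
$$

For $\sigma>0$, $\sigma\ne\nu$, let $(a,b)$ be the solution of
$$
\sigma a-\xi=Ma+Nb,\qquad b=e^{-\sigma\tau}a+\frac{e^{-\nu\tau}-e^{-\sigma\tau}}{\sigma-\nu}\,\xi . \tag{8}
$$
Then, with $E,E_\tau$ taken at the second grade,
$$
\gamma^*(\Theta,h)^2\ge\frac{|z_0|^2/(2\nu)+2\sigma|Ea+E_\tau b|^2}{|w_0|^2/(2\nu)+2\sigma|W(a,b)|^2+R}, \tag{9}
$$
where
$$
R=|\xi-2\sigma a|_P^2+\frac{1-e^{-2\nu\tau}}{2\nu}|\xi|_Y^2+2\sigma\big(|a|_Y^2-|b|_Y^2\big).
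$$

*Proof.* Follow the exponential solution for $t\le0$. For $t>0$, use the second grade and $w=W(x,x_\tau)$, so that $y=0$ and $\dot x=Mx+Nx_\tau$.

By (7), $|x|_P^2+\int_{t-\tau}^t|x|_Y^2$ is a strict Lyapunov–Krasovskii functional for this equation. Hence $x\in L_2[0,\infty)$ and $x(t)\to0$. Also, $\sigma$ is not a characteristic root, so (8) has a unique solution. It consists of the Laplace transforms of $x$ and $x_\tau$ at $\sigma$.

On $[0,\infty)$, put
$$
\tilde x=x-2\sigma ae^{-\sigma t},\qquad \tilde x_\tau=x_\tau-2\sigma be^{-\sigma t}.
$$
Both are orthogonal to $e^{-\sigma t}$. Consequently,
$$
\int_0^\infty|z|^2\ge2\sigma|Ea+E_\tau b|^2,\qquad
\int_0^\infty|w|^2=2\sigma|W(a,b)|^2+\int_0^\infty|W(\tilde x,\tilde x_\tau)|^2 .
$$
The function $\dot{\tilde x}-M\tilde x-N\tilde x_\tau$ is a constant vector times $e^{-\sigma t}$. Orthogonality therefore gives
$$
\int_0^\infty2\tilde x^TP(M\tilde x+N\tilde x_\tau)=-|\xi-2\sigma a|_P^2 .
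$$
Moreover,
$$
\int_0^\infty\big(|\tilde x_\tau|_Y^2-|\tilde x|_Y^2\big)=\int_{-\tau}^0|x|_Y^2+2\sigma\big(|a|_Y^2-|b|_Y^2\big).
$$
Integrating (7) along $(\tilde x,\tilde x_\tau)$ now yields $\int_0^\infty|W(\tilde x,\tilde x_\tau)|^2\le R$.

On $(-\infty,0]$ the energies of $z$ and $w$ are $|z_0|^2/(2\nu)$ and $|w_0|^2/(2\nu)$. So the ratio of the total energies is at least the right side of (9). Finally, restrict the trajectory to $[-k,k]$, multiply it by $e^{\nu k}$, and shift it to $[0,2k]$. The initial history is the same for every $k$, and Lemma 2 applies. ∎

**Remark 2.** Bessel's inequality is normally used in delay systems to obtain sufficient conditions [15]. Here it certifies a lower bound. Both theorems use constant delays, so they hold for every $\rho\ge0$.

## IV. Numerical Example

### A. The benchmark

The example of [1], [3] is (1) with
$$
A_1=\begin{bmatrix}-2.1&0.1\\1&-2\end{bmatrix},\quad
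A_2=\begin{bmatrix}-1.9&0\\-0.2&-1.1\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\-0.2\end{bmatrix},\quad
B_2=\begin{bmatrix}0.3\\0.1\end{bmatrix},
$$
$$
A_{\tau1}=\begin{bmatrix}-1.1&0.1\\-0.8&-0.9\end{bmatrix},\quad
A_{\tau2}=\begin{bmatrix}-0.9&0\\-1.1&-1.2\end{bmatrix},\quad D_1=0.3,\quad D_2=-0.6,
$$
$$
C_1=[1\ \ 0],\quad C_2=[0.5\ \ {-0.6}],\quad C_{\tau1}=[-0.8\ \ 0.6],\quad C_{\tau2}=[-0.2\ \ 1],
$$
$$
E_1=[1\ \ {-0.5}],\quad E_2=[-0.2\ \ 0.3],\quad E_{\tau1}=[0.1\ \ 0],\quad E_{\tau2}=[0\ \ 0.2].
$$
Write $\theta=\upsilon_1=1-\upsilon_2$. In the nonlinear plant,
$$
\theta=1-\frac{0.5}{1+e^{-3-x_1}}\in(\tfrac12,1). \tag{10}
$$

A design that ignores (10) and the rate of $\theta$ certifies its level on $\Theta=[0,1]$. Theorem 2 of [1] uses (10) only through constant bounds on the products $\upsilon_i\upsilon_j$, and these bounds hold on all of $[\frac12,1]$. A valid design of that type, with its common Lyapunov matrix, therefore gives a finite-gain filter that attains its level on $\Theta=[\frac12,1]$.

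**Theorem 3.** For this benchmark and every $\rho\ge0$, the following hold.

(a) $\gamma^*([\frac12,1],h)>0.1707$ for every $h>0$.

(b) $\gamma^*([\frac12,1],h)>0.177$ for every $h\ge0.25$.

(c) For all sufficiently small $h$, $\gamma^*([0,1],h)<0.1709$. For such $h$, the level $0.1709$ is attained on $[\frac12,1]$ by the two-rule filter (2) with
$$
\begin{gathered}
\hat A_1=\begin{bmatrix}-3.94&-2.02\\0.272&-2.684\end{bmatrix},\quad
\hat A_2=\begin{bmatrix}-2.54236&1.58472\\-1.192&-2.156\end{bmatrix},\\
\hat B_1=\begin{bmatrix}3.7\\-0.36\end{bmatrix},\quad
\hat B_2=\begin{bmatrix}-2.1\\-0.36\end{bmatrix},\quad
\hat C_1=[1.1\ \ {-0.5}],\quad \hat C_2=[-0.2\ \ 0.5].
\end{gathered}\tag{11}
$$

(d) For the nonlinear plant with the exact membership function (10), and for every $h>0$, no finite-gain filter attains a level below $0.1626$.

The proof occupies the next three subsections. The symbol $\approx$ marks rounded values. The delay-free matrices are
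$$
A^0=\begin{bmatrix}-2.8-0.4\theta&0.2\theta\\-1.3+1.5\theta&-2.3-0.6\theta\end{bmatrix},\quad
B=\begin{bmatrix}0.3+0.7\theta\\0.1-0.3\theta\end{bmatrix},
$$
$$
C^0=[0.3-0.1\theta\ \ \ 0.4+0.2\theta],\quad D=0.9\theta-0.6,\quad E^0=[1.3\theta-0.2\ \ \ 0.5-\theta].
$$

On $[0,1]$ we have $A^0+A^{0T}<0$, so the plant is stable at delay $0$. On $[\frac12,1]$ it is stable at every constant delay. To see this, replace all entries of $A_\tau$ and the off-diagonal entries of $A$ by their moduli, and add the two matrices. The sum maps $(1,4)^T$ to $(-1+0.8\theta,\ 1.3-3.9\theta)^T$, whose entries are at most $-0.2$. Thus $e^{-\lambda t}(1,4)^T$ is a strict supersolution for the moduli of the states when $\lambda>0$ is small.

### B. Proof of the lower bounds (a) and (b)

For (a), take $\xi=(9,-2)^T$ and $\theta_1=6731/10484\approx0.6420259$. Both rows below satisfy $C^0\xi+Dw=0$.

| $\theta$ | $w$ | $A^0\xi+Bw$ | $E^0\xi$ |
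|---|---|---|---|
| $\theta_1$ | $48.04$ | $(-10.788+29.628\theta_1,\ -2.296+0.288\theta_1)$ | $-2.8+13.7\theta_1$ |
| $1$ | $-2$ | $(-31.2,\ 8)$ | $10.9$ |

Give the rows weights in the ratio $9.6:k$, where $k=42.24-61.848\theta_1\approx2.53198$. The weighted sum of the third column is orthogonal to $(2,9)$, and hence parallel to $\xi$. Its first entry is $\approx0.048>0$. So (5) holds with $\nu>0$, and (6) gives
$$
\gamma^{*2}\ge\frac{9.6(-2.8+13.7\theta_1)^2+10.9^2k}{9.6\cdot48.04^2+4k}>\frac{645.9}{22165.5}>0.1707^2 .
$$

For (b), apply Theorem 2 with first grade $\theta=0.61$ and $\xi=(1,-0.2)^T$. With $q=e^{-\nu\tau}$, its first assumption becomes the linear system
$$
\begin{aligned}
\nu&=-2.0342-1.0342q+0.727w_0,\\
-0.2\nu&=0.8618-0.7136q-0.083w_0,\\
0&=0.8518-0.7172q-0.051w_0 .
\end{aligned}
$$
The solution is $q\approx0.832703$, $w_0\approx4.991874$, $\nu\approx0.733711$. Thus $\tau\approx0.24952<0.25$ and $z_0=0.5696+0.0454q\approx0.607405$.

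The second grade is $\theta=1$. There $W(a,b)=(-a_1+0.8b_1-0.6b_2)/0.3$ and
$$
M=\frac1{30}\begin{bmatrix}-163&3\\50&-60\end{bmatrix},\qquad
N=\frac1{30}\begin{bmatrix}47&-57\\-40&-15\end{bmatrix}.
$$
Take $0.09P=0.6I$ and $0.09Y=\operatorname{diag}(1.5,1)$. The form in (7), multiplied by $-0.09$, has the matrix
$$
\begin{bmatrix}4.02&-1.06&-0.14&0.54\\-1.06&1.4&0.8&0.3\\-0.14&0.8&0.86&0.48\\0.54&0.3&0.48&0.64\end{bmatrix}.
$$
Its leading minors are $\approx4.02,\ 4.504,\ 1.511,\ 0.418$, so (7) holds.

With $\sigma=3\nu$, equation (8) gives $a\approx(0.206487,-0.051094)^T$ and $b\approx(0.293210,-0.064298)^T$. The numerator of (9) is $\approx0.25142+0.30070$, and the denominator is $\approx16.9814+0.2174+0.3805$. Therefore
$$
\gamma^{*2}>0.552/17.58>0.177^2 .
$$

### C. Proof of the upper bounds (c)

Let $g=0.0292<0.1709^2$, $P=\operatorname{diag}(0.175,0.64)$ and $s=\theta-0.642$. By Lemma 1(ii), it suffices to attain $\sqrt g$ for $\tau\equiv0$.

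*The range $[0,1]$.* Let $Q$ be the $3\times3$ matrix of (4) with $\gamma^2=g$, and put $c=10\,[C^0\ \ D]^T$. The determinant of $Q$ restricted to $c^\perp$ has the sign of $\Delta=c^T\operatorname{adj}(Q)c$. Expansion gives exactly
$$
\begin{aligned}
\Delta={}&56.9048056+57.33011\theta-924.1490882\theta^2\\
&+1641.3241476\theta^3-928.123916\theta^4+96.73596\theta^5 .
\end{aligned}
$$
Division by $(1-\theta)s^2$ yields
$$
\Delta\approx(1-\theta)s^2\big(137.953+707.179\theta-96.736\theta^2\big)+\big(0.129551s^2+0.013144s+0.000710\big).
$$
The first term is nonnegative on $[0,1]$. The second is positive because its discriminant is negative. Thus the restricted form is definite for every $\theta\in[0,1]$. It is negative at $\theta=0$ on the vector $(2,0,1)\in c^\perp$, so by continuity it is negative definite throughout. Lemma 1(i) applies.

*The filter (11).* Both $\hat A_j$ have negative definite symmetric part, so the filter is uniformly exponentially stable. Put
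$$
L=\begin{bmatrix}5.8\theta-2.1\\-0.36\end{bmatrix},\qquad G=\begin{bmatrix}-0.58&1.16\\0&0\end{bmatrix},\qquad\chi=s(\theta-1).
$$
Then (11) is $\hat A=A^0-LC^0+\chi G$, $\hat B=L$, $\hat C=E^0$. With $\varepsilon=x-\hat x$ and $\tilde y=C^0\varepsilon+Dw$,
$$
\dot\varepsilon=A^0\varepsilon+Bw-L\tilde y-\chi G\hat x,\qquad \dot{\hat x}=(A^0+\chi G)\hat x+L\tilde y .
$$
On $[\frac12,1]$ we have $A^0+A^{0T}\le-4.98I$, $|\chi|\le0.071$, $\|G\|<1.3$ and $|L|<3.72$. Young's inequality gives
$$
\tfrac d{dt}|\hat x|^2\le-2.39|\hat x|^2+5.8\tilde y^2,\qquad
2|\chi\,\varepsilon^TPG\hat x|\le0.002\cdot2.39|\hat x|^2+11\chi^2\varepsilon_1^2 .
$$

Let $V=|\varepsilon|_P^2+0.002|\hat x|^2$, $\beta=P(B-LD)$ and $\tilde w=w-\beta^T\varepsilon/g$. Then
$$
\dot V+(z-\hat z)^2-gw^2\le\varepsilon^TS\varepsilon-g\tilde w^2+11\chi^2\varepsilon_1^2+0.0116\tilde y^2, \tag{12}
$$
where $S=P(A^0-LC^0)+(A^0-LC^0)^TP+E^{0T}E^0+\beta\beta^T/g$.

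Use the coordinates $\varepsilon=(u,\ v-0.225u)^T$, and write $\tilde y=n_uu+n_vv+D\tilde w$. Direct expansion gives
$$
\begin{aligned}
S_{uu}+19\chi^2&\approx-0.000617+0.078630s+s^2\psi(s),\\
\psi(s)&\approx-4.005274-6.462432s+47.578159s^2,\\
S_{uv}&\approx-0.000099-0.020654s+0.226004s^2-0.480526s^3,\\
S_{vv}&\approx-3.031465-0.459570s+1.008080s^2,\\
n_u&\approx0.001396+0.005419s-(12.903288+28.155822s)\chi,\\
n_v&\approx0.577346-1.795958s+0.473425s^2 .
\end{aligned}
$$
For $-0.142\le s\le0.358$, it follows that
$$
|S_{uv}|\le0.01,\qquad S_{vv}\le-2.9,\qquad |n_u|\le23|\chi|+0.004,\qquad |n_v|\le1 .
$$
Also $S_{uu}+19\chi^2\le-0.0002$, by three cases.

- For $s\le0$, all three terms are nonpositive.
- For $0\le s\le0.15$, we have $\psi\le-3.9$, and $0.07863^2/15.6<0.0004$.
- For $0.15\le s\le0.358$, the function $0.07863+s\psi(s)$ is convex and negative at both ends.

Finally, $\tilde y^2\le n_u^2u^2/0.9+20n_v^2v^2+20D^2\tilde w^2$. We also have $0.013n_u^2\le8\chi^2+10^{-5}$ and $2|S_{uv}uv|\le2v^2+0.00005u^2$. So the right side of (12) is at most
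$$
(S_{uu}+19\chi^2+0.00006)u^2+(S_{vv}+2.24)v^2+(0.021-g)\tilde w^2\le0 .
$$
Integrating (12) proves the claim.

### D. Proof of (d)

Take $\tau\equiv0$. For frozen $\theta$ and constant $w$, the equilibrium satisfies $(x_1,y,z)=(m_1,m_y,m_z)\,w/d$, where
$$
\begin{aligned}
d&=6.44+2.86\theta-0.06\theta^2,\qquad m_1=0.69+1.81\theta+0.36\theta^2,\\
m_y&=-3.701+4.028\theta+2.657\theta^2+0.096\theta^3,\\
m_z&=-0.193+0.015\theta+4.006\theta^2-0.462\theta^3 .
\end{aligned}
$$
Each $\theta\in(\frac12,1)$ corresponds through (10) to one value of $x_1$. If this value is nonzero, it determines an equilibrium of the nonlinear plant with $w\ne0$.

Such an equilibrium can be approached from rest. Prescribe a smooth $x_1(t)$ that starts at $0$ and equals the target value for $t\ge1$, and solve the first state equation for $w$. For $t\ge1$, the grade is constant and $x_2$ obeys a scalar linear equation with coefficient
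$$
-2.3-0.6\theta+\frac{0.2\theta(0.3\theta-0.1)}{0.3+0.7\theta}<-2 .
$$
Hence all signals converge exponentially.

The polynomial $m_y$ changes sign on $[0.6412,0.6413]$. On this interval $x_1\neq0$, $m_z>1.3418$ and $d<8.2495$. At the root, $y$ has finite energy, so $\hat z$ has finite energy by (3). Therefore
$$
\|z-\hat z\|_T/\|w\|_T\to m_z/d>0.1626 .
$$
This completes the proof of Theorem 3. ∎

### E. Comparison

Table I compares Theorem 3(b) with the smallest values in the tables of [1].

**Table I. Reported levels and the limit for designs that use only the membership range**

| | $h=0.5$ | $h=0.6$ | $h=0.8$ | $h=1$ |
|---|---|---|---|---|
| [6], as quoted in [1] | 0.23 | 0.24 | 0.24 | 0.25 |
| [1] | 0.17 | 0.19 | 0.21 | 0.22 |
| Lower bound | 0.177 | 0.177 | 0.177 | 0.177 |
| Room below [1] | none: 0.17 is impossible | $<7\%$ | $<16\%$ | $<20\%$ |

**Remark 3.** The filter printed in [1] for $\gamma=0.17$ also misses this level on the nonlinear plant itself. At $\theta=\frac12$ its state matrix is Hurwitz and its static gain is $\approx1.19284$, while $(m_y,m_z,d)=(-1.01075,\ 0.75825,\ 7.855)$. Along the equilibria of Section IV-D with $\theta\downarrow\frac12$, its error gain tends to
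$$
(0.75825+1.19284\cdot1.01075)/7.855\approx0.250 .
$$

**Remark 4.** By (a) and (c), for small delays the knowledge that $\theta\ge\frac12$ lowers the optimal level by less than $0.0002$. On $[\frac12,1]$, the same holds for adding states, rules or nonlinearity to (11). By (d), even the exact shape (10) cannot lower $0.17$ by more than $4.4\%$. Condition (3) does restrict the filter. It excludes unstable inverses of the plant, and it excludes filters that invert (10) and use $x_1$ as a second measurement.

## V. Conclusions

Two lower bounds on the attenuation level of finite-gain filters have been derived for stable T-S delay systems. The first is exact for first-order plants as the delay bound tends to zero. For the two-rule benchmark with only the membership range known, it is sharp to within $0.0002$ at small delays, and a two-rule second-order filter reaches this accuracy. The second bound shows that no such design can reach $0.177$ once $h\ge0.25$. It remains open to find the exact optimum for $0.5\le h\le1$, and to decide whether the bound $0.1626$ for the exact membership functions is sharp.

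## References

[1] Q. Ma, L. Li, J. Shen, H. Guan, G. Ma, and H. Xia, "Improved fuzzy $H_\infty$ filter design method for nonlinear systems with time-varing delay," arXiv preprint, Sept. 2022.

[2] C. Lin, Q.-G. Wang, T. H. Lee, and B. Chen, "$H_\infty$ filter design for nonlinear systems with time-delay through T–S fuzzy model approach," *IEEE Trans. Fuzzy Syst.*, vol. 16, no. 3, 2008.

[3] J. Zhang, Y. Xia, and R. Tao, "New results on $H_\infty$ filtering for fuzzy time-delay systems," *IEEE Trans. Fuzzy Syst.*, vol. 17, no. 1, pp. 128–137, 2009.

[4] Y. Su, B. Chen, C. Lin, and H. Zhang, "A new fuzzy $H_\infty$ filter design for nonlinear continuous-time dynamic systems with time-varying delays," *Fuzzy Sets Syst.*, vol. 160, pp. 3539–3549, 2009.

[5] S.-J. Huang, X.-Q. He, and N.-N. Zhang, "New results on $H_\infty$ filter design for nonlinear systems with time delay via T–S fuzzy models," *IEEE Trans. Fuzzy Syst.*, vol. 19, no. 1, pp. 193–199, 2011.

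[6] T. Zhou and X.-Q. He, "An improved $H_\infty$ filter design for nonlinear systems described by T-S fuzzy models with time-varying delay," *Int. J. Autom. Comput.*, vol. 12, no. 6, pp. 671–678, 2015.

[7] A. Talitckii, E. S. Tognetti, P. Seiler, and M. M. Peet, "A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization," arXiv:2610.37354, 2026.

[8] G. C. Goodwin, D. Q. Mayne, and J. Shim, "Trade-offs in linear filter design," *Automatica*, vol. 31, no. 10, pp. 1367–1376, 1995.

[9] M. M. Seron, J. H. Braslavsky, and G. C. Goodwin, *Fundamental Limitations in Filtering and Control*. Springer, 1997.

[10] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977, pp. 1–54.

[11] K. M. Nagpal and P. P. Khargonekar, "Filtering and smoothing in an $H^\infty$ setting," *IEEE Trans. Autom. Control*, vol. 36, no. 2, pp. 152–166, 1991.

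[12] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[13] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica*, vol. 40, pp. 1429–1434, 2004.

[14] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[15] A. Seuret and F. Gouaisbaut, "Hierarchy of LMI conditions for the stability analysis of time-delay systems," *Syst. Control Lett.*, vol. 81, pp. 1–7, 2015.
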